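\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Reg}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{0}}

\begin{document}

\title{Exact CSMA Fugacities on Chordal Graphs without Junction Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A CSMA (Carrier Sense Multiple Access) network meets its target service rates only if the fugacities of its links are set correctly. Swamy, Bellam, Ganti and Jagannathan obtained a local formula for these fugacities from the clique based Kikuchi approximation, and proved it exact on \emph{chordal} conflict graphs. We give a short proof of their theorem. It covers all positive service rates that sum to less than one on every clique, which are all the rates that finite fugacities can support. The proof observes that the formula is additive when the graph is cut in two, and then uses a single induction. It needs no junction tree, elimination ordering, factorization theorem or existence theorem for the fugacities. We also obtain their formula for arbitrary regions, at any strictly positive local maximizer of the regional entropy, from one directional derivative per link.
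\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}}
\IEEEPARstart{I}{n} CSMA based scheduling, the active links form a random independent set of the conflict graph. This set follows a Gibbs distribution with one parameter per link, called its fugacity. Every service rate vector in the interior of the rate region is attained by some fugacities~\cite{jiang}, but the equations that determine them involve sums over all independent sets. Swamy, Bellam, Ganti and Jagannathan~\cite{swamy} used regional free energy approximations~\cite{yedidia} to replace these equations by an explicit formula, which each link can evaluate from the cliques that contain it. Their main guarantee~\cite[Theorem 4]{swamy} is that this formula makes no error when the conflict graph is chordal.

In this paper, we prove this guarantee directly from the definition of a chordal graph. Suppose that the graph consists of two parts $A$ and $B$ which overlap in a set $S$, with no other edges between them. We show that the fugacities given by the formula are those of $A$, plus those of $B$, minus those of $S$. The reason is that every clique lies in $A$ or in $B$. If $S$ is itself a clique, then at most one of its links is active, so the service rates determine the distribution on $S$. Exact solutions on the two parts therefore fit together. A chordal graph can be cut in this way until only complete graphs remain, and for these the theorem is a one line calculation.

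We also shorten the derivation of the formula. In~\cite[Theorems 1 and 2]{swamy}, the fugacities for arbitrary regions are found by comparing two Lagrangians and eliminating their multipliers. For strictly positive regional distributions, which that calculation also requires, we show that it is enough to differentiate the free energy along one explicit direction for each link.

\subsection*{Related work}
For trees, the formula reduces to the Bethe formula of~\cite{yun}. For chordal graphs we know of two earlier proofs, and both arrange the maximal cliques in a junction tree.

The proof in~\cite{swamy} quotes from~\cite{wainwright} the existence of this tree, and a theorem that factorizes a Gibbs distribution into powers of its regional marginals. Once the exponents are identified with the Kikuchi counting numbers, it follows that any fugacities attaining the target rates obey the formula. That such fugacities exist is a further input~\cite{jiang}.

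Van Houdt~\cite{vh16} proved a junction tree version of the formula by evaluating the partition functions of subtrees. He also expressed it through a perfect elimination ordering, and showed how to update the fugacities when a vertex is attached to a clique. That update is the closest precursor of our induction step in the CSMA literature. In~\cite{vh17}, he reached the Kikuchi formula through two further comparisons: of the Kikuchi regions with the collection of all cliques, and of that collection with the junction tree. The same paper derives the formula for clique regions by differentiating with respect to the service rates, a calculation that Section~\ref{sec_general} extends to arbitrary regions.

Our ingredients are classical, and we prove each one where it is used. Clique separators in chordal graphs are due to Dirac~\cite{dirac}. Gluing distributions along a common marginal, and induction over such cuts, are standard for decomposable models~\cite{vorobev,dawid,lauritzen}. Describing counting numbers by their sums over supersets belongs to the M\"obius function treatment of the cluster variation method~\cite{an,lafuente}. In particular, identity \eqref{eq_indicator} below is an inverted form of~\cite[Theorems 2 and 3]{vh17}, and has a counterpart for chordal graphs in~\cite[Corollary 3.4]{hemmecke}. The simplification offered here is to read additivity off this identity, and to run the induction on the Kikuchi formula itself. No tree is built and no counting number is evaluated, except on a complete graph. The existence of the fugacities becomes a conclusion.

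Section~\ref{sec_model} sets up the model, and Section~\ref{sec_review} recalls the formula. Section~\ref{sec_exact} states the main theorem and establishes additivity. Section~\ref{sec_general} treats arbitrary regions, and Section~\ref{sec_conclusions} concludes. The remaining proofs are in Section~\ref{sec_proofs}. The whole proof of the main theorem consists of Lemma~\ref{lem_additive} and Section~\ref{proof_main}.

\section{System model and Problem statement} \label{sec_model}
Let $G(V,E)$ be a finite simple graph, whose vertices are the links and whose edges are the conflicts. A schedule $\bx \in \{0,1\}^V$ is \emph{feasible} if no edge has both of its ends active, i.e., equal to $1$. For $U \subseteq V$, we write $G[U]$ for the induced subgraph and $\bx_U$ for the restriction of $\bx$. The schedule on $U$ in which only $i$ is active is denoted by $\bx_U^i$, and the idle schedule by $\bz$.

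Following the convention of~\cite{swamy}, a fugacity vector $\bv \in \mathbb{R}^V$ defines the distribution
\begin{align}
p(\bx) = \frac{1}{Z} \exp\Big(\sum_{i \in V} v_i x_i\Big) \label{eq_gibbs}
\end{align}
on the feasible schedules, where $Z$ normalizes the sum to $1$. The \emph{service rate} of link $i$ is $p(x_i=1)$.

\emph{Cliques:} A clique is a nonempty set of pairwise adjacent vertices. For a vector $s=[s_i]_{i \in V}$, put $s(r) := \sum_{j \in r} s_j$. At most one link of a clique $r$ is active. Hence, if $p$ has service rates $s$, the distribution of $\bx_r$ must be
\begin{align}
\begin{split}
p(\bx_r = \bx_r^j) &= s_j, \quad j \in r, \\
p(\bx_r = \bz) &= 1 - s(r).
\end{split} \label{eq_clique_law}
\end{align}

\emph{Admissible rates:} We call $s$ admissible if $s_i>0$ for every link $i$, and $s(r)<1$ for every clique $r$. The probabilities in \eqref{eq_clique_law} are positive under \eqref{eq_gibbs}, so only admissible rates can be attained. The rate region, which is the convex hull of the feasible schedules, satisfies $s_i \geq 0$ and $s(r) \leq 1$. All of its interior points are therefore admissible.

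\emph{Problem statement:} Given admissible rates $s$, find $\bv$ such that $p(x_i=1)=s_i$ for all $i \in V$.

\section{Review of Clique based regions} \label{sec_review}
\emph{Regions and Counting numbers:} Let $\Reg$ be the collection of nonempty intersections of one or more maximal cliques of $G$. Its members are called regions. Their counting numbers are defined, from the largest regions downwards, by
\begin{align}
\sum_{q \in \Reg \,:\, q \supseteq r} c_q = 1, \quad r \in \Reg. \label{eq_counting}
\end{align}

\begin{definition}[Clique based fugacities~\cite{swamy}]
For admissible rates $s$, the clique based fugacities $\tilde{\bv}$ are given by
\begin{align}
\exp(\tilde{v}_i) = s_i \prod_{r \in \Reg \,:\, i \in r} \big(1-s(r)\big)^{-c_r}, \quad i \in V. \label{eq_formula}
\end{align}
\end{definition}

\emph{Remark:} Algorithm 1 of~\cite{swamy} is a distributed procedure for evaluating \eqref{eq_formula}. That paper identifies the output of the procedure with \eqref{eq_formula} without comment. For completeness, we check this in Section~\ref{proof_algorithm}.

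\section{Exactness for Chordal graphs} \label{sec_exact}
\begin{definition}[Chordal graph]
A graph is chordal if it has no induced cycle of length four or more.
\end{definition}

The following is~\cite[Theorem 4]{swamy}.

\begin{theorem} \label{thm_main}
Let $G$ be chordal and let $s$ be admissible. Under the fugacities \eqref{eq_formula}, every link $i$ has service rate $s_i$. No other fugacity vector has this property.
\end{theorem}
\begin{proof}
See Section~\ref{proof_main}.
\end{proof}

The proof rests on a property of \eqref{eq_formula} that holds in every graph. For $U \subseteq V$, let $c^U$ and $\tilde{\bv}^U$ be the counting numbers and the clique based fugacities of $G[U]$, with the rates $[s_i]_{i \in U}$. We extend both by zero. Thus $c^U_r=0$ if the nonempty set $r \subseteq V$ is not a region of $G[U]$, and $\tilde{v}^U_i=0$ if $i \notin U$.

\begin{lemma}[Additivity] \label{lem_additive}
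Let $s$ be admissible. Suppose that $V = A \cup B$, with no edge between $A \setminus B$ and $B \setminus A$, and let $S = A \cap B$. Then
\begin{align*}
\tilde{\bv}^V = \tilde{\bv}^A + \tilde{\bv}^B - \tilde{\bv}^S.
\end{align*}
\end{lemma}
\begin{proof}
For every $U \subseteq V$ and every nonempty $K \subseteq V$,
\begin{align}
\sum_{r \supseteq K} c^U_r =
\begin{cases}
1, & \text{if $K$ is a clique of $G[U]$,} \\
0, & \text{otherwise.}
\end{cases} \label{eq_indicator}
\end{align}
In the first case, this is \eqref{eq_counting} at the smallest region containing $K$, namely the intersection of all the maximal cliques of $G[U]$ that contain $K$. In the second case, no region contains $K$.

Every clique of $G$ lies in $A$ or in $B$, and it lies in both exactly when it lies in $S$. By \eqref{eq_indicator}, the difference $d = c^V - c^A - c^B + c^S$ therefore satisfies $\sum_{r \supseteq K} d_r = 0$ for every nonempty $K$. A largest set $K$ with $d_K \neq 0$ would violate this, so $d=0$.

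Finally, \eqref{eq_indicator} with $K=\{i\}$ lets us write \eqref{eq_formula} as
\begin{align*}
\tilde{v}^U_i = \sum_{r \ni i} c^U_r \ln \frac{s_i}{1-s(r)}, \quad i \in V,
\end{align*}
where $r$ runs over the cliques of $G$ containing $i$. This is a linear function of $c^U$ whose coefficients do not depend on $U$, so $d=0$ gives the lemma.
\end{proof}

\emph{Example:} Let $G$ be the union of the triangles $A=\{1,2,3\}$ and $B=\{2,3,4\}$, so that $S=\{2,3\}$. Each of $G[A]$, $G[B]$ and $G[S]$ has a single region, and the lemma gives
\begin{align*}
\exp(\tilde{v}_2) = \frac{s_2}{1-s(A)} \cdot \frac{s_2}{1-s(B)} \cdot \frac{1-s(S)}{s_2}.
\end{align*}

\section{Fugacity estimation with arbitrary regions} \label{sec_general}
This section explains where \eqref{eq_formula} comes from, and is not used in the proof of Theorem~\ref{thm_main}. Here $G$ is any graph, and $\Reg$ is any collection of nonempty subsets of $V$ that includes the singletons. The counting numbers need only satisfy $\sum_{r \ni i} c_r = 1$ for each link $i$.

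\emph{Regional free energy:} Let $b=\{b_r\}_{r \in \Reg}$, where $b_r$ is a distribution on the feasible schedules of $G[r]$, and write $b_i$ for $b_{\{i\}}$. The family $b$ is \emph{locally consistent} if $b_r$ is the marginal of $b_q$ whenever $r \subseteq q$. For such a family, the regional entropy and the regional free energy are
\begin{align*}
H(b) &= -\sum_{r \in \Reg} c_r \sum_{\bx_r} b_r(\bx_r) \ln b_r(\bx_r), \\
F(b;\bv) &= -\sum_{r \in \Reg} c_r \, \mathbb{E}_{b_r}\Big[\sum_{i \in r} v_i x_i\Big] - H(b) \\
&= -\sum_{i \in V} v_i b_i(1) - H(b).
\end{align*}

\emph{Stationary points:} We call $b$ \emph{strictly positive} if $b_r(\bx_r)>0$ for every region $r$ and every feasible $\bx_r$. A direction $\delta=\{\delta_r\}$ is \emph{tangent} if moving along it preserves normalization and local consistency. A strictly positive, locally consistent $b$ is \emph{stationary} for $F(\cdot\,;\bv)$ if the derivative of $F$ at $b$ vanishes in every tangent direction. Since the constraints are linear, this agrees with the definition by Lagrange multipliers in~\cite{swamy}.

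\begin{theorem} \label{thm_general}
Let $b^*$ be a strictly positive local maximizer of $H$ among the locally consistent families with $b_i(1)=s_i$ for all $i$. Then $b^*$ is stationary for $F(\cdot\,;\bv)$ if and only if
\begin{align}
\exp(v_i) = \prod_{r \in \Reg \,:\, i \in r} \left(\frac{b^*_r(\bx_r^i)}{b^*_r(\bz)}\right)^{c_r}, \quad i \in V. \label{eq_general}
\end{align}
\end{theorem}
\begin{proof}
See Section~\ref{proof_general}.
\end{proof}

\emph{Remark:} This combines Theorems 1 and 2 of~\cite{swamy}. Strict positivity is not stated there, but it is used, since the stationarity equations contain $\ln b_r^*(\bx_r)$ for every feasible $\bx_r$. We make no claim about maximizers with a zero entry.

\emph{Remark on clique based regions:} Take the regions of Section~\ref{sec_review}, and add any missing singletons with counting number $0$. For admissible $s$, the only family that meets the constraints is the one in \eqref{eq_clique_law}. It is therefore the maximizer, and it is strictly positive. Substituting it in \eqref{eq_general} gives \eqref{eq_formula}, which recovers~\cite[Theorem 3]{swamy}.

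\section{Conclusions} \label{sec_conclusions}
For admissible rates, the clique based fugacities are additive across every separator of the conflict graph. When the separator is a clique, exactness passes from the two sides to the whole graph. Exactness on chordal graphs follows from these two facts by induction. For arbitrary regions, the formula at a strictly positive entropy maximizer says that the free energy is stationary when probability is moved from the idle schedule to a single active link.

\section{Proofs} \label{sec_proofs}
\subsection{Proof of Theorem~\ref{thm_main}} \label{proof_main}
For $U \subseteq V$, let $p^U$ be the distribution \eqref{eq_gibbs} on $G[U]$ with fugacities $\tilde{\bv}^U$. If $U$ is empty, there is one schedule and it has probability $1$. We show by induction on $|V|$ that $p^V$ has service rates $s$. There is nothing to prove when $V$ is empty.

\emph{Complete graphs:} If $G$ is complete, its only region is $V$, and $\exp(\tilde{v}_i) = s_i/(1-s(V))$. Hence
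\begin{align*}
Z = 1 + \sum_{i \in V} \exp(\tilde{v}_i) = \frac{1}{1-s(V)},
\end{align*}
and link $i$ has service rate $\exp(\tilde{v}_i)/Z = s_i$.

\emph{Cutting:} Otherwise, choose a vertex $u$ that is not adjacent to all the others. Delete $u$ and its neighbours, and let $C$ be a connected component of what remains. Let $S$ be the set of vertices of $G$ outside $C$ that have a neighbour in $C$. Every vertex of $S$ is then a neighbour of $u$. If two vertices of $S$ were not adjacent, a shortest path between them with its interior in $C$ would form, together with $u$, an induced cycle of length at least four. So $S$ is a clique or is empty.

Put $A = C \cup S$ and $B = V \setminus C$. These sets satisfy the hypothesis of Lemma~\ref{lem_additive}, with $A \cap B = S$. Both are smaller than $V$, since $u \notin A$ and $C$ is nonempty.

\emph{Gluing:} Chordality and admissibility pass to induced subgraphs. By induction, $p^A$, $p^B$ and $p^S$ give each of their links $i$ the service rate $s_i$. By \eqref{eq_clique_law}, the marginals of $p^A$ and $p^B$ on $S$ are therefore both equal to $p^S$.

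A schedule $\bx$ is feasible exactly when $\bx_A$ and $\bx_B$ are feasible. For such $\bx$, Lemma~\ref{lem_additive} gives
\begin{align*}
p^V(\bx) = \kappa \, p^A(\bx_A) \, \frac{p^B(\bx_B)}{p^S(\bx_S)},
\end{align*}
with a constant $\kappa$. Fix $\bx_A$, and sum over the feasible $\bx_B$ that agree with it on $S$. The fraction sums to $1$, so the marginal of $p^V$ on $A$ is $\kappa \, p^A$, which forces $\kappa=1$. By symmetry, the marginal on $B$ is $p^B$. Every link $i$ lies in $A$ or in $B$, and so has service rate $s_i$ under $p^V$. This completes the induction.

\emph{Uniqueness:} Suppose that $\bv$ and $\bv'$ give distributions $p$ and $p'$ with the same service rates. The function $\ln p(\bx) - \ln p'(\bx)$ is affine in $\bx$, so it has the same mean under both:
\begin{align*}
\sum_{\bx \text{ feasible}} \big(p(\bx)-p'(\bx)\big)\big(\ln p(\bx) - \ln p'(\bx)\big) = 0.
\end{align*}
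Each term is positive unless $p(\bx)=p'(\bx)$. Thus $p=p'$, and $\exp(v_i) = p(\bx_V^i)/p(\bz) = \exp(v_i')$ for every $i$. \qed

\subsection{Proof of Theorem~\ref{thm_general}} \label{proof_general}
For a link $i$, let $\delta^i$ be the direction that moves probability from $\bz$ to $\bx_r^i$ in every region containing $i$:
\begin{align*}
\delta^i_r(\bx_r^i) = 1, \quad \delta^i_r(\bz) = -1, \quad r \ni i,
\end{align*}
with all other entries zero. Each $\delta^i_r$ sums to zero. For $r \subseteq q$, the marginal of $\delta^i_q$ on $r$ is $\delta^i_r$; when $i \in q \setminus r$, this is because the two entries cancel. So $\delta^i$ is tangent. It raises $b_i(1)$ at unit speed and fixes $b_j(1)$ for $j \neq i$. The derivative of $F$ at $b^*$ along $\delta^i$ is
\begin{align}
-v_i + \sum_{r \ni i} c_r \big(\ln b_r^*(\bx_r^i) - \ln b_r^*(\bz)\big). \label{eq_derivative}
\end{align}

Every tangent direction is a linear combination of the $\delta^i$, plus a tangent direction that fixes all the $b_i(1)$. Along the latter, the term $\sum_i v_i b_i(1)$ is constant. The derivative of $H$ along it is also zero, because $b^*$ is a local maximizer and, being strictly positive, can be moved both ways. Hence $b^*$ is stationary exactly when \eqref{eq_derivative} vanishes for all $i$, which is \eqref{eq_general}. \qed

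\subsection{The output of the distributed algorithm} \label{proof_algorithm}
Let $\Reg^i$ be the set of regions of Section~\ref{sec_review} that contain $i$. Algorithm 1 of~\cite{swamy} lists members of $\Reg^i$ in levels. Level $0$ holds the maximal cliques containing $i$. To form level $l+1$, it intersects each set of level $l$ with each other set listed so far, drops the results that are already listed, and keeps the maximal ones among the rest.

We claim that each level consists of the maximal sets among the members of $\Reg^i$ not listed before it. This holds at level $0$. Assume it up to level $l$, and let $r$ be maximal among the members still unlisted. It suffices to show that $r$ is one of the intersections formed next. Since $r$ was passed over at level $l$, it is a proper subset of some $q$ in that level. Since $r$ is an intersection of maximal cliques, some $M$ in level $0$ contains $r$ but not $q$. Then $r \subseteq q \cap M \subsetneq q$. By the induction hypothesis, no proper subset of $q$ has been listed. The maximality of $r$ now gives $r = q \cap M$, which proves the claim.

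The algorithm thus lists all of $\Reg^i$, and each region comes at a later level than the regions that properly contain it. Its counting numbers, computed as $1$ minus the sum over supersets in earlier levels, are therefore those of \eqref{eq_counting}. Its output is \eqref{eq_formula}. \qed

\begin{thebibliography}{99}

\bibitem{jiang}
L.~Jiang and J.~Walrand, ``A distributed CSMA algorithm for throughput and utility maximization in wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~18, no.~3, pp.~960--972, 2010.

\bibitem{swamy}
P.~S. Swamy, V.~P.~K. Bellam, R.~K. Ganti, and K.~Jagannathan, ``Efficient CSMA using regional free energy approximations,'' arXiv:1702.06772, 2017. Presented in part at SPCOM 2016.

\bibitem{yedidia}
J.~S. Yedidia, W.~T. Freeman, and Y.~Weiss, ``Constructing free-energy approximations and generalized belief propagation algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~7, pp.~2282--2312, 2005.

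\bibitem{yun}
S.-Y. Yun, J.~Shin, and Y.~Yi, ``CSMA using the Bethe approximation: Scheduling and utility maximization,'' arXiv:1306.1076, 2013.

\bibitem{wainwright}
M.~J. Wainwright and M.~I. Jordan, ``Graphical models, exponential families, and variational inference,'' \emph{Found. Trends Mach. Learn.}, vol.~1, no.~1--2, pp.~1--305, 2008.

\bibitem{vh16}
B.~Van~Houdt, ``Explicit back-off rates for achieving target throughputs in CSMA/CA networks,'' arXiv:1602.08290, 2016.

\bibitem{vh17}
B.~Van~Houdt, ``Free energy approximations for CSMA networks,'' in \emph{Proc. IEEE MASCOTS}, 2017. arXiv:1703.10500.

\bibitem{dirac}
G.~A. Dirac, ``On rigid circuit graphs,'' \emph{Abh. Math. Sem. Univ. Hamburg}, vol.~25, pp.~71--76, 1961.

\bibitem{vorobev}
N.~N. Vorob'ev, ``Consistent families of measures and their extensions,'' \emph{Theory Probab. Appl.}, vol.~7, no.~2, pp.~147--163, 1962.

\bibitem{dawid}
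A.~P. Dawid and S.~L. Lauritzen, ``Hyper Markov laws in the statistical analysis of decomposable graphical models,'' \emph{Ann. Statist.}, vol.~21, no.~3, pp.~1272--1317, 1993.

\bibitem{lauritzen}
S.~L. Lauritzen, \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem{an}
G.~An, ``A note on the cluster variation method,'' \emph{J. Stat. Phys.}, vol.~52, pp.~727--734, 1988.

\bibitem{lafuente}
L.~Lafuente and J.~A. Cuesta, ``Cluster density functional theory for lattice models based on the theory of M\"obius functions,'' arXiv:cond-mat/0504413, 2005.

\bibitem{hemmecke}
R.~Hemmecke, S.~Lindner, and M.~Studen\'y, ``Learning restricted Bayesian network structures,'' arXiv:1011.6664, 2010.

\end{thebibliography}

\end{document}
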